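\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsthm,amsmath,amssymb,booktabs,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{assmp}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Grouped Variable Selection with Groups Larger than the Sample:\\ Sharp Lower Bounds and Phase Transitions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many observations are needed to identify the active groups in a linear model with $q$ groups of $T$ features. The design is Gaussian with unknown covariance, the signal-to-noise ratio is at least one, and the number of active groups is fixed and known. On the union of the true support and any competing support of the same size, the covariance has eigenvalues in $[1/\kappa,1]$. For one active group and every fixed $\kappa\ge1$, we prove that the minimax sample size has order
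\[
T^{1-1/N}(\log q)^{1/N}+\log q,
\]
where $N$ is the smallest positive integer with $\kappa<\cot^2(\pi/(4N))$. The exponent of $T$ therefore passes through $1/2,2/3,3/4,\dots$ at explicit values of $\kappa$. For several active groups, each carrying a fixed share of the signal, we characterize the exact exponent through an extremal problem for tridiagonal matrices, and our bounds match up to a factor $(\log q)^{1/N}$ when $\log q\le T$. Finally, for each $\kappa>3+2\sqrt2$ we construct a two-group model in which the ridge- or $\ell_2$-regularized Group $\ell_0$ estimator and Group Lasso miss the true support for all tuning parameters, with probability tending to one when $\sqrt T\ll n\le cT$.
\end{abstract}

\section{Introduction}

When predictors come in groups, it is often enough to learn which groups matter, and this can be much easier than learning their coefficients. We consider the regression of $y\in\RR^n$ on $X=[X_1,\dots,X_q]$, where each block $X_g$ has $T$ columns. Let $G(\beta)$ be the number of groups on which $\beta$ is nonzero. Hazimeh, Mazumder and Radchenko~\cite{HMR} develop exact algorithms and statistical theory for Group $\ell_0$ problems of the form
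\begin{equation}\label{eq:l0}
\min_\beta\ \|y-X\beta\|^2+\lambda_0G(\beta)+\lambda_1\sum_{g=1}^q\|\beta_g\|+\lambda_2\|\beta\|^2,
\end{equation}
and for their cardinality constrained versions. The choice $\lambda_0=\lambda_2=0$ gives Group Lasso~\cite{YL}.

For a fixed number of active groups of fixed strength and a well-conditioned design, the estimation bound in \cite[Corollary~1]{HMR} identifies the support once $n$ is a large multiple of $T+\log q$. Groups with more than $n$ features are considered in \cite[Section~5.1.2]{HMR}. The result there is a prediction bound, useful when the coefficients are small, and it does not address selection. Indeed, when $T>n$, each group typically fits $y$ exactly by itself. We ask how far below $T$ the sample size can go if the goal is selection.

\smallskip
\noindent\textbf{Sample complexity.} We answer this question for Gaussian designs with unknown covariance. Suppose that one group is active, the signal-to-noise ratio is at least one, and the joint covariance of the active group and any other group has eigenvalues in $[1/\kappa,1]$. The required sample size then changes its order at each of the values
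\begin{equation}\label{eq:kappaN}
\kappa_N=\cot^2\Big(\frac{\pi}{4N}\Big),\qquad N=2,3,\dots,
\end{equation}
and nowhere else. We also put $\kappa_1=1$, in agreement with this formula. Table~\ref{tab:1} lists the first four regimes.

\begin{table}[h]
\centering
\caption{Order of the minimax sample size for one active group and $\log q\le T$. Thresholds are rounded.}
\label{tab:1}
\smallskip
\begin{tabular}{ccccc}
\toprule
$\kappa$ & $[1,\,5.83)$ & $[5.83,\,13.93)$ & $[13.93,\,25.27)$ & $[25.27,\,39.86)$\\
\midrule
$n$ & $T^{1/2}(\log q)^{1/2}$ & $T^{2/3}(\log q)^{1/3}$ & $T^{3/4}(\log q)^{1/4}$ & $T^{4/5}(\log q)^{1/5}$\\
\bottomrule
\end{tabular}
\end{table}

\noindent\textbf{Earlier work.} For groups of size one, the sample complexity of selection and the optimality of best subsets are studied in~\cite{Wai,GA}. Guarantees for group selection by Group Lasso~\cite{WH} and by marginal correlations~\cite{BM} concern groups with linearly independent columns, so they require $n\ge T$. Sharp results in the Gaussian sequence model appear in~\cite{BMNT}. With a known design covariance, order $\sqrt T$ observations suffice to detect a dense signal in $T$ features, or to estimate its strength~\cite{ITV,Dic}.

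The closest work concerns explained variance under an unknown covariance. Verzelen and Gassiat~\cite{VG} show that not knowing the covariance makes its estimation polynomially harder. Kong and Valiant~\cite{KV} estimate the moments $\beta^\top\Sigma^l\beta$ from order $T^{1-1/l}$ observations. Combining these estimates with polynomial approximation, they obtain sublinear upper bounds, together with lower bounds whose exponent approaches one as the target error decreases. Our statistics are groupwise versions of theirs, and the use of moment matching for lower bounds also comes from this line of work. Those results do not determine the exponent for selection at a given $\kappa$, or its dependence on $q$. In the selection problem the covariance does not commute with the projections onto the groups, and the moments that matter are indexed by words. An infinite sequence of transitions also occurs in a different problem, the approximation of Wishart matrices~\cite{CW}.

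\smallskip
\noindent\textbf{Contributions.} All results concern the Gaussian model of Assumption~\ref{as:1}, with a fixed and known number of active groups.
\begin{itemize}
\item For one active group, we prove a lower bound that is sharp up to a constant depending on $\kappa$. It holds for all $T\ge1$, $q\ge2$ and $\kappa\ge1$, including the critical values~\eqref{eq:kappaN}. An algorithm with running time $O(nqT)$ attains it.
\item For several active groups, we determine the exact exponent of $T$ by reducing the noncommutative moment problem to a problem about a single tridiagonal matrix.
\item For $\kappa>\kappa_2$, we show that solving~\eqref{eq:l0} to global optimality can fail to select the active group until $n$ is proportional to $T$, however the parameters are tuned. This is polynomially more than the minimax sample size.
\end{itemize}

\noindent\textbf{Organization.} Section~\ref{sec:problem} introduces the model and the extremal problem. Section~\ref{sec:alg} gives the selection algorithm, and Section~\ref{sec:theory} gives the lower bounds. All proofs are in the appendix.

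\smallskip
\noindent\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $e_i$ for the standard basis vectors. The constants $c,C$, and those implied by $\lesssim$, $\gtrsim$ and $\asymp$, are positive and may depend on the parameters $k,\kappa,\delta$ defined below. They never depend on $n$, $q$, $T$ or $\sigma$.

\section{Selection problem considered}\label{sec:problem}

\subsection{Gaussian design with unknown covariance}

We observe $n$ independent copies of $(x,y)$, where $x\sim\cN(0,\Sigma)$ has $q$ groups of $T$ coordinates and $y=x^\top\beta^*+\epsilon$. The noise $\epsilon\sim\cN(0,\sigma^2)$ is independent of $x$, and $\sigma>0$. Let $S^*$ be the set of groups on which $\beta^*$ is nonzero. Fix an integer $k$ with $1\le k<q$, and numbers $\kappa\ge1$ and $0<\delta\le k^{-1/2}$. When $k=1$ we always take $\delta=1$.

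\begin{assmp}\label{as:1}
The pair $(\Sigma,\beta^*)$ satisfies the following conditions.
\begin{itemize}
\item[(a)] $|S^*|=k$, and $\|\beta_g^*\|\ge\delta\|\beta^*\|$ for all $g\in S^*$.
\item[(b)] For every set $S$ of $k$ groups, the principal submatrix of $\Sigma$ indexed by the groups in $S^*\cup S$ has its eigenvalues in $[1/\kappa,1]$.
\item[(c)] $\beta^{*\top}\Sigma\beta^*\ge\sigma^2$.
\end{itemize}
\end{assmp}

Condition~(b) is a population sparse eigenvalue condition. Like such conditions in general, it allows a factor common to all groups. No sparsity within groups is assumed. A selector $\widehat S$ may be randomized and may depend on $k,\kappa,\delta$ and $\sigma$, but not on $\Sigma$. The \emph{minimax sample size} $n^*$ is the smallest $n$ for which some selector has $\PP(\widehat S=S^*)\ge0.9$ under every pair that satisfies Assumption~\ref{as:1}.

\subsection{An extremal problem for tridiagonal matrices}

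The exponent in our bounds is governed by the following quantity.

\begin{definition}\label{def:delta}
For $N\ge1$, let
\[
\delta_N(\kappa)=\max_{J,b}\Big(\sum_{i=1}^N\min\{b_i^2,b_{N+1-i}^2\}\Big)^{1/2}.
\]
The maximum is over symmetric tridiagonal $N\times N$ matrices $J$ with eigenvalues in $[1/\kappa,1]$ and unit vectors $b$ such that $Jb$ is a multiple of $e_1$. Let
\[
N(\kappa,\delta)=\min\{N\ge1:\ \delta_N(\kappa)<\delta\}.
\]
\end{definition}

Because $\delta_1(\kappa)=1$, we have $N(\kappa,\delta)\ge2$. Also $\delta_2(1)=0$, so $N(1,\delta)=2$. The next result evaluates $N(\kappa,1)$ and shows that $N(\kappa,\delta)$ is always finite.

\begin{prop}\label{prop:extremal}
(a) $\delta_N(\kappa)=1$ if and only if $\kappa\ge\kappa_N$.

(b) Let $\kappa>1$, $N\ge2$ and $\omega=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}$. Then
\[
\frac1{\cosh(\lfloor N/2\rfloor\omega)}\le\delta_N(\kappa)\le\frac{\sqrt2}{\cosh(\lfloor N/2\rfloor\omega)}.
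\]
\end{prop}

\section{A Moment-Based Algorithm}\label{sec:alg}

\subsection{Path moments}

To compare two supports $S$ and $S'$, we give the label $1$ to the features in $S\setminus S'$, the label $2$ to those in $S'\setminus S$, and the label $0$ to those in $S\cap S'$. If $S$ is the true support, the population parameters on $S\cup S'$, after normalizing $\beta^*$, form an object of the following kind.

\begin{definition}\label{def:config}
A \emph{configuration} consists of orthogonal projections $P_0,P_1,P_2$ that sum to the identity on a finite-dimensional Euclidean space, a symmetric operator $\Sigma$ with eigenvalues in $[1/\kappa,1]$, and a unit vector $\beta$ with $P_2\beta=0$. The \emph{path moment} of a word $w=a_1\cdots a_l$ in the letters $0,1,2$ is
\begin{equation}\label{eq:moment}
m(w)=\beta^\top\Sigma P_{a_1}\Sigma P_{a_2}\cdots\Sigma P_{a_l}\Sigma\beta.
\end{equation}
Write $|w|=l$, and let $\bar w$ be the word obtained by exchanging $1$ and $2$. The configuration is \emph{$N$-balanced} if $m(w)=m(\bar w)$ whenever $1\le|w|\le N-1$.
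\end{definition}

In a balanced configuration, the short path moments favor neither support. The following result determines how much of the signal can be hidden in this way.

\begin{prop}\label{prop:balanced}
Every $N$-balanced configuration has $\|P_1\beta\|\le\delta_N(\kappa)$. Conversely, for every $0<\delta\le\delta_N(\kappa)$ there is an $N$-balanced configuration with $\|P_1\beta\|=\delta$.
\end{prop}

In particular, $\delta_N(\kappa)$ is nonincreasing in $N$. When balance is impossible, one linear combination of the moments works for all configurations.

\begin{prop}\label{prop:sep}
If $\delta_N(\kappa)<\delta\le1$, there are real coefficients $h(w)$, depending only on $N,\kappa,\delta$, such that every configuration with $\|P_1\beta\|\ge\delta$ satisfies
\[
\sum_{1\le|w|\le N-1}h(w)\,[m(w)-m(\bar w)]\ge1.
\]
\end{prop}

\subsection{Selection by pairwise comparisons}

Let $N=N(\kappa,\delta)$. Take $N$ disjoint subsamples $(X^{(i)},y^{(i)})$, $0\le i\le N-1$, each of size $n_0=\lfloor n/N\rfloor$. Given $S$ and $S'$, let $X^{(i)}_{[a]}$ consist of the columns with label $a$. An unbiased estimate of the path moment of $w=a_1\cdots a_l$ is
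\[
\widehat m(w)=n_0^{-(l+1)}\big(y^{(0)\top}X^{(0)}_{[a_1]}\big)\big(X^{(1)\top}_{[a_1]}X^{(1)}_{[a_2]}\big)\cdots\big(X^{(l-1)\top}_{[a_{l-1}]}X^{(l-1)}_{[a_l]}\big)\big(X^{(l)\top}_{[a_l]}y^{(l)}\big).
\]
Define $D(S,S')=\sum_wh(w)[\widehat m(w)-\widehat m(\bar w)]$, and note that $D(S',S)=-D(S,S')$.

\begin{itemize}
\item[] \emph{\underline{Algorithm 1: Selection by Path Moments}}
\item \textbf{Input:} The data, the coefficients $h(w)$, and a list of all sets of $k$ groups. Let $S$ be the first set in the list.
\item \textbf{For} each subsequent set $S'$: if $D(S,S')<0$, replace $S$ by $S'$.
\item \textbf{Output:} $\widehat S=S$.
\end{itemize}

\begin{thm}\label{thm:upper}
Suppose that Assumption~\ref{as:1} holds. Let $N=N(\kappa,\delta)$ and $\alpha\in(0,1)$. There is a constant $C$, depending only on $k,\kappa,\delta$, such that Algorithm~1 returns $S^*$ with probability at least $1-\alpha$ whenever
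\[
n\ge C\Big[T^{1-1/N}\big(\log(q/\alpha)\big)^{1/N}+\log(q/\alpha)\Big].
\]
\end{thm}

Each comparison uses a bounded number of matrix--vector products. Given the coefficients $h(w)$, which do not depend on $n$, $q$ or $T$, the running time is $O(nTq^k)$. We obtain these coefficients from a separation argument and do not give them in closed form.

\section{Statistical Theory}\label{sec:theory}

We now show that no selector improves the exponent in Theorem~\ref{thm:upper}. We then turn to the estimators defined by~\eqref{eq:l0}.

\subsection{One active group}

\begin{thm}\label{thm:one}
Let $k=1$ and $\kappa\ge1$, and let $N\ge2$ be determined by $\kappa_{N-1}\le\kappa<\kappa_N$. For all $q\ge2$ and $T\ge1$,
\[
n^*\asymp T^{1-1/N}(\log q)^{1/N}+\log q.
\]
\end{thm}

\begin{remark}
Equivalently, $N=1+\lfloor\pi/(4\arctan\kappa^{-1/2})\rfloor$, so $N\sim(\pi/4)\sqrt\kappa$ as $\kappa\to\infty$. For fixed $q$, the largest group size that $n$ observations can handle has order $n^{1+1/(N-1)}$.
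\end{remark}

\begin{remark}
In our construction, every group contains a distorted copy of the signal $\xi=x^\top\beta^*$, hidden by an unknown rotation. At $\kappa=\kappa_2$, up to a common scale, the active group contains $\xi$ and each other group contains $\xi+\sqrt2z_g$, where $\xi$ and the $z_g$ are independent standard normal variables. All of these have the same covariance with $y$. At $\kappa_d$, the distortions are the symmetric and antisymmetric parts of a Gaussian vector whose covariance is the Laplacian of a path on $d$ vertices. Their moments first differ when a walk can cross the whole path.
\end{remark}

\begin{remark}
When $\log q\le T$, the lower bound holds even if the noiseless response is observed. The difficulty comes from the unknown orientation of the signal and the covariance within each group.
\end{remark}

\subsection{Several active groups}

\begin{thm}\label{thm:several}
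Let $k\ge2$, $\kappa\ge1$, $0<\delta\le k^{-1/2}$ and $N=N(\kappa,\delta)$. For all $q>k$ and $T\ge1$,
\[
T^{1-1/N}\lesssim n^*\lesssim T^{1-1/N}(\log q)^{1/N}+\log q.
\]
The lower bound remains valid if all eigenvalues of $\Sigma$ are required to lie in $[1/\kappa,1]$.
\end{thm}

Thus $n^*\asymp T^{1-1/N}$ for bounded $q$, and $n^*=T^{1-1/N+o(1)}$ when $\log q=T^{o(1)}$.

\begin{remark}
Suppose that $\kappa>1$ and the active groups have equal norms, so that $\delta=k^{-1/2}$. Proposition~\ref{prop:extremal}(b) gives
\[
\frac{\log k}{\omega}<N\le\frac{\log(8k)}{\omega}+2.
\]
The number of active groups therefore affects the exponent of $T$. However close $\kappa>1$ is to one, the exponent can be made arbitrarily close to one by taking a large fixed $k$.
\end{remark}

\subsection{Group $\ell_0$ and Group Lasso estimators}

If $\lambda_1=\lambda_2=0$ and $n\le T$, every group interpolates the response, and~\eqref{eq:l0} cannot distinguish between them. The next result shows that regularization within groups does not repair this.

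\begin{thm}\label{thm:l0}
Let $k=1$, $q=2$ and $\kappa>3+2\sqrt2$. There is a constant $c>0$ and, for each $T\ge3$, a model satisfying Assumption~\ref{as:1} in which all features have the same variance, with the following property. Suppose that $T\to\infty$, $n/\sqrt T\to\infty$ and $n\le cT$. With probability tending to one, simultaneously for all $\lambda_0,\lambda_1,\lambda_2\ge0$ with $\lambda_1+\lambda_2>0$, no global minimizer of~\eqref{eq:l0} has support $S^*$. The same holds if any upper bound on $G(\beta)$ is imposed.
\end{thm}

The statement covers data-dependent tuning, and it includes the estimator proposed for large groups in \cite[Section~5.1.2]{HMR}. On the same models, Algorithm~1 succeeds with probability tending to one as soon as $n/T^{1-1/N}\to\infty$.

\section{Concluding Remarks}

For a fixed number of active groups in a well-conditioned Gaussian design, the sample size of order $T$ that supports the Group $\ell_0$ estimation bound can be reduced, for the purpose of selection, to $T^{1-1/N}$ up to factors depending on $q$. It cannot be reduced further. With one active group, we have located every transition and found the exact dependence on $q$.

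Several questions remain. For $k\ge2$ we have not shown that the factor $(\log q)^{1/N}$ is necessary. Our constants are not tracked in $k$ and $\kappa$, so the results do not cover regimes in which these grow with $T$. It would also be useful to treat unknown $k$, and to find a closed form for the coefficients $h(w)$.

\appendix
\numberwithin{equation}{section}

\section{Proofs}

We use the following standard results. Here $\KL$ is the Kullback--Leibler divergence and $\mathcal W_2$ is the quadratic Wasserstein distance.

\begin{itemize}
\item[(F1)] If $Z$ is an $a\times b$ standard Gaussian matrix with $a\le b$, its singular values lie in $[\sqrt b-\sqrt a-t,\sqrt b+\sqrt a+t]$ with probability at least $1-2e^{-t^2/2}$ \cite[Theorem~II.13]{DS}.
\item[(F2)] For the same $Z$, the density of $W=ZZ^\top$ on positive definite matrices is proportional to $(\det W)^{(b-a-1)/2}e^{-\tr W/2}$. For fixed $u\ne0$, the ratio $\|u\|^2/(u^\top W^{-1}u)$ has the $\chi^2_{b-a+1}$ distribution \cite[Section~3.2]{Mui}.
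\item[(F3)] Let $\tilde\mu$ be a nondegenerate Gaussian law with covariance at most $2I$. If $f=d\mu/d\tilde\mu$ and $\sqrt f$ is Lipschitz, then $\KL(\mu\|\tilde\mu)\le\EE_\mu\|\nabla\log f\|^2$ \cite{Gro}. Moreover, $\mathcal W_2^2(\mu,\tilde\mu)\le4\KL(\mu\|\tilde\mu)$ \cite{Tal}.
\end{itemize}
We also use a consequence of the data processing inequality. If a randomized test accepts with probability at least $0.8$ under $\PP$ and at most $\alpha\le1/2$ under $\PP'$, then
\begin{equation}\label{eq:binary}
\KL(\PP\|\PP')\ge0.8\log\frac{0.8}{\alpha}+0.2\log\frac{0.2}{1-\alpha}\ge\frac14\log\frac1\alpha.
\end{equation}
The last inequality holds at $\alpha=1/2$, and the difference of its two sides is decreasing on $(0,1/2]$.

\subsection{Proof of Proposition~\ref{prop:extremal}}\label{app:extremal}

\textbf{Part (a).} We have $\delta_N(\kappa)=1$ exactly when some feasible pair has $|b_i|=|b_{N+1-i}|$ for all $i$. Put $\theta=\pi/(4N)$, and define the bidiagonal matrix $B_0$ by
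\[
(B_0z)_1=\sqrt2z_1,\qquad(B_0z)_i=z_i-z_{i-1}\quad(2\le i\le N).
\]
Its inverse has nonnegative entries. Write $|B|$ for the entrywise absolute value of $B$. A bidiagonal matrix $B$ has the same norm as $|B|$, because they differ by sign changes of rows and columns. Consider the positive vectors with entries
\[
u_i=\sin((2i-1)\theta),\qquad u'_i=\cos((2i-1)\theta)=u_{N+1-i},\qquad
v_i=\begin{cases}1/\sqrt2,&i=1,\\ \cos((2i-2)\theta),&i\ge2.\end{cases}
\]
The addition formulas and $\cos(2N\theta)=0$ give
\begin{equation}\label{eq:sv}
B_0u=2\sin\theta\,v,\quad B_0^\top v=2\sin\theta\,u,\quad|B_0|u'=2\cos\theta\,v,\quad|B_0|^\top v=2\cos\theta\,u'.
\end{equation}
These identities force $u,u',v$ to have a common norm, and we rescale them to be unit vectors. A positive eigenvector of a nonnegative symmetric matrix belongs to its largest eigenvalue. Hence $\|B_0\|=2\cos\theta$ and $\|B_0^{-1}\|=1/(2\sin\theta)$. The matrix $J=B_0^\top B_0/(4\cos^2\theta)$ has eigenvalues in $[1/\kappa_N,1]$ and maps the constant vector to a multiple of $e_1$. This proves sufficiency.

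For necessity, let $(J,b)$ be feasible with $|b_i|=|b_{N+1-i}|$. Since $b_1(Jb)_1=b^\top Jb>0$, both $b_1$ and $b_N$ are nonzero. As $b$ is a multiple of $J^{-1}e_1$, no entry $J_{i,i+1}$ vanishes. After changing signs of coordinates, all these entries are negative. Then $I-J$ is nonnegative and irreducible, so $J^{-1}=\sum_{l\ge0}(I-J)^l$ has positive entries. We may therefore assume that $b$ is positive.

Let $D_b=\diag(b)$. The row sums of $D_bJD_b$ vanish, except for the first. It follows that $D_bJD_b=B_0^\top D_a^2B_0$, where $D_a=\diag(a)$ and the positive vector $a$ is given by
\[
a_1^2=b_1(Jb)_1/2,\qquad a_i^2=-J_{i-1,i}b_{i-1}b_i\quad(i\ge2).
\]
Thus $J=B^\top B$ with $B=D_aB_0D_b^{-1}$, and $\sqrt\kappa\ge\|B\|\|B^{-1}\|$.

We bound the two norms by a log-convexity argument, in the spirit of~\cite{Kin,Bau}. By~\eqref{eq:sv}, the numbers $v_i|B_0|_{il}u'_l/(2\cos\theta)$ form a probability distribution with marginals $v_i^2$ and $(u'_l)^2$. The weighted arithmetic--geometric mean inequality yields
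\[
\|B\|\ge v^\top|B|u'=\sum_{i,l}v_i|B_0|_{il}u'_l\,\frac{a_i}{b_l}\ge2\cos\theta\prod_ia_i^{v_i^2}\prod_lb_l^{-(u'_l)^2}.
\]
Likewise, the numbers $2\sin\theta\,u_l(B_0^{-1})_{li}v_i$ form a distribution with marginals $u_l^2$ and $v_i^2$, so
\[
\|B^{-1}\|\ge u^\top B^{-1}v\ge\frac1{2\sin\theta}\prod_lb_l^{u_l^2}\prod_ia_i^{-v_i^2}.
\]
When we multiply these bounds, the factors involving $a$ cancel. Those involving $b$ cancel as well, because $b_l=b_{N+1-l}$ and $u'_l=u_{N+1-l}$. Hence $\sqrt\kappa\ge\cot\theta$.

\smallskip
\noindent\textbf{Part (b).} Let $j=\lfloor N/2\rfloor$ and $H=\cosh(j\omega)$. The rescaled Chebyshev polynomial $R$ of degree $j$ has $R(0)=1$ and $|R|\le1/H$ on $[1/\kappa,1]$. For a feasible pair, $b-R(J)b$ lies in the span of $Jb,\dots,J^jb$, and so is supported on the first $j$ coordinates. Consequently,
\[
\sum_i\min\{b_i^2,b_{N+1-i}^2\}\le2\sum_{i>j}b_i^2\le2\|R(J)b\|^2\le2/H^2.
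\]

The lower bound uses the classical worst case for Krylov methods~\cite{Gre}. Let $t_0<\dots<t_j$ be the points of $[1/\kappa,1]$ where $|R|=1/H$, and let $\ell_i$ be their Lagrange polynomials. Both $\ell_i(0)$ and $R(t_i)$ alternate in sign, so $\sum_i|\ell_i(0)|=H$. Put $A=\diag(t_0,\dots,t_j)$ and $b_i=(|\ell_i(0)|/H)^{1/2}$. Every polynomial $f$ of degree at most $j$ with $f(0)=1$ satisfies
\[
1=\sum_i\ell_i(0)f(t_i)\le H\sum_ib_i^2|f(t_i)|\le H\|f(A)b\|.
\]
Thus $b$ has distance at least $1/H$ from the span of $Ab,\dots,A^jb$. The vectors $Ab,\dots,A^{j+1}b$ are linearly independent. In the basis obtained from them by Gram--Schmidt, $A$ is tridiagonal, $Ab$ is a multiple of $e_1$, and the last coordinate of $b$ has absolute value at least $1/H$. Append an identity block of size $j$ to $A$, and $j$ zeros to $b$. That coordinate is now the middle one, which gives $\delta_{2j+1}(\kappa)\ge1/H$. Finally, $\delta_{2j}(\kappa)\ge\delta_{2j+1}(\kappa)$ by Proposition~\ref{prop:balanced}, whose proof does not use the present result. \qed

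\subsection{Proof of Proposition~\ref{prop:balanced}}

The case $N=1$ is immediate. Let $N\ge2$ and $j=\lfloor N/2\rfloor$.

\smallskip
\noindent\textbf{From a configuration to a tridiagonal matrix.} Take an $N$-balanced configuration. Put $\gamma=\Sigma\beta$ and $v(w)=P_{a_1}\Sigma\cdots P_{a_l}\Sigma\beta$ for $w=a_1\cdots a_l$. Define
\[
\cK_i=\operatorname{span}\{v(w):1\le|w|\le i\},\qquad\cK_0=\{0\}.
\]
Each $\cK_i$ is invariant under the three projections, $\gamma\in\cK_1$, and $\Sigma\cK_i\subseteq\cK_{i+1}$.

The inner product $\langle v(w),v(w')\rangle$ is zero if the first letters differ. Otherwise it is a path moment of length $|w|+|w'|-1$. Since $2j-1\le N-1$, the map $v(w)\mapsto v(\bar w)$ preserves all inner products among the vectors spanning $\cK_j$. It therefore extends to an orthogonal involution $Q$ of $\cK_j$. This involution preserves each $\cK_i$ with $i\le j$, fixes $\gamma$, commutes with $P_0$, and satisfies $QP_1=P_2Q$. Next, $\langle v(w),\Sigma v(w')\rangle$ is a path moment of length $|w|+|w'|$. For $i,i'\le j$ we obtain
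\begin{equation}\label{eq:Qsym}
\langle Qz,\Sigma Qz'\rangle=\langle z,\Sigma z'\rangle\qquad\text{if }z\in\cK_i,\ z'\in\cK_{i'},\ i+i'\le N-1.
\end{equation}

For $1\le i\le j$, let $\cL_i=\cK_i\cap\cK_{i-1}^\perp$, and let $\cL_i^\pm$ be the $\pm1$ eigenspaces of $Q$ in $\cL_i$. Put $\cR=\cK_j^\perp$. We may assume $\dim\cR\ge2$, by appending coordinates with label $0$ on which $\Sigma$ is the identity and $\beta$ vanishes. The block of $\Sigma$ between $\cL_i$ and $\cL_{i'}$ is zero if $|i-i'|\ge2$, and so is the block between $\cL_i$ and $\cR$ if $i<j$. By~\eqref{eq:Qsym}, the block between $\cL_i^+$ and $\cL_{i'}^-$ is zero unless $N$ is even and $i=i'=j$. Hence $\Sigma$ is block tridiagonal with respect to the following list of $N$ subspaces:
\[
\begin{array}{ll}
\cL_1^+,\dots,\cL_j^+,\ \cR,\ \cL_j^-,\dots,\cL_1^-&\text{if }N=2j+1,\\[3pt]
\cL_1^+,\dots,\cL_{j-1}^+,\ \cL_j^+\oplus\cR^+,\ \cL_j^-\oplus\cR^-,\ \cL_{j-1}^-,\dots,\cL_1^-&\text{if }N=2j.
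\end{array}
\]
Here $\cR=\cR^+\oplus\cR^-$ is any orthogonal splitting in which the two components of $\beta$ have equal norms.

Write $\beta=\sum_ib_if_i$, where $b_i\ge0$ and $f_i$ is a unit vector in the $i$th subspace. If $b_i=0$, let $f_i$ instead be a new coordinate on which $\Sigma$ is the identity. The matrix $J_{ii'}=\langle f_i,\Sigma f_{i'}\rangle$ is tridiagonal, with eigenvalues in $[1/\kappa,1]$. Since $\gamma\in\cL_1^+$, we have $(Jb)_i=\langle f_i,\gamma\rangle=0$ for $i\ge2$. Thus $(J,b)$ is feasible in Definition~\ref{def:delta}.

Let $z_i$ and $z_{\cR}$ be the components of $\beta$ in $\cL_i$ and $\cR$. These subspaces are invariant under the projections, so $P_2z_i=0$. The component $(z_i\pm Qz_i)/2$ in $\cL_i^\pm$ has label-$1$ part $P_1z_i/2$ and label-$2$ part $\pm QP_1z_i/2$. Its squared norm is at least $\|P_1z_i\|^2/2$. For either parity of $N$, it follows that
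\[
\delta_N(\kappa)^2\ge\sum_{i=1}^N\min\{b_i^2,b_{N+1-i}^2\}\ge\sum_{i=1}^j\|P_1z_i\|^2+\|z_{\cR}\|^2\ge\|P_1\beta\|^2.
\]

\noindent\textbf{From a tridiagonal matrix to a configuration.} Let $(J,b)$ attain $\delta_N(\kappa)$, with signs chosen so that $b_i\ge0$. Choose numbers $a_i=a_{N+1-i}\in[0,b_i]$ with $\sum_ia_i^2=\delta^2$. Let $j'=\lceil N/2\rceil$. Take an orthonormal basis consisting of $u_1,\dots,u_{j'}$ with label $1$, $u'_1,\dots,u'_{j'}$ with label $2$, and $z_1,\dots,z_N$ with label $0$. Put
\[
g_i=(u_i+u_i')/\sqrt2,\qquad g_{N+1-i}=(u_i-u_i')/\sqrt2\qquad(i\le j),
\]
and $g_{j+1}=u_{j+1}$ if $N$ is odd. With $t_i=a_i/b_i$ and $0/0=0$, the vectors $f_i=t_ig_i+\sqrt{1-t_i^2}\,z_i$ are orthonormal. Define
\[
\beta=\sum_ib_if_i,\qquad\Sigma=I+\sum_{i,i'}(J-I)_{ii'}f_if_{i'}^\top.
\]
The symmetry of $a$ gives $P_2\beta=0$ and $\|P_1\beta\|=\delta$. The eigenvalues of $\Sigma$ lie in $[1/\kappa,1]$, and $\gamma=\Sigma\beta$ is a multiple of $f_1$.

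Let $Q$ exchange $u_i$ with $u_i'$, fix $z_i$ for $i\le j'$, and negate $z_i$ for $i>j'$. Then $Qf_i=f_i$ for $i\le j$ and $Qf_i=-f_i$ for $i>j'$. In particular, $Q\gamma=\gamma$. Put $\Sigma'=Q\Sigma Q$. For a word $w=w_1\cdots w_l$,
\[
m(w)=\gamma^\top P_{w_1}\Sigma\cdots\Sigma P_{w_l}\gamma,\qquad m(\bar w)=\gamma^\top P_{w_1}\Sigma'\cdots\Sigma'P_{w_l}\gamma.
\]
Call the span of $u_i,u_i',z_i,z_{N+1-i}$ \emph{level $i$}. The vector $\gamma$ lies in level one, the projections preserve levels, and $\Sigma$ and $\Sigma'$ change the level by at most one. The difference $\Sigma-\Sigma'$ has a zero block between levels $i$ and $i'$ whenever $i+i'\le N-1$. Indeed, for even $N$ only the terms joining $f_j$ and $f_{j+1}$ change, and for odd $N$ only the terms containing $f_{j+1}$ change.

Replace the factors $\Sigma$ by $\Sigma'$ one at a time. Each increment has the form $\langle z,(\Sigma-\Sigma')z'\rangle$, where $z$ lies in levels at most $i$ and $z'$ in levels at most $l-i$, for some $i$. All increments vanish when $l\le N-1$, so the configuration is $N$-balanced. \qed

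\subsection{Proof of Proposition~\ref{prop:sep}}

Let $\mathcal D$ be the set of vectors $(m(w)-m(\bar w))_{1\le|w|\le N-1}$ arising from configurations with $\|P_1\beta\|\ge\delta$. It is convex: take the direct sum of two configurations, with coefficient vector $(\sqrt t\beta,\sqrt{1-t}\beta')$.

To see that $\mathcal D$ is compact, consider the span of $\cK_{N-1}$, $P_0\beta$ and $P_1\beta$. This subspace contains $\beta$ and is invariant under the projections. Compressing $\Sigma$ to it preserves the eigenvalue bounds, the vector $\gamma$, and all $v(w)$ with $|w|\le N-1$. It therefore preserves $m(w)=\langle\gamma,v(w)\rangle$. Its dimension is bounded in terms of $N$, and the configurations of each fixed dimension form a compact set.

By Proposition~\ref{prop:balanced}, $0\notin\mathcal D$. Strict separation of $0$ from $\mathcal D$, followed by rescaling, gives the coefficients. \qed

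\subsection{Proof of Theorem~\ref{thm:upper}}

It suffices to show that $D(S^*,S')>0$ for every $S'\ne S^*$. Dividing $y$ by $\|\beta^*\|$ does not affect this event, so assume $\|\beta^*\|=1$. Fix $S'$. The parameters restricted to $S^*\cup S'$ form a configuration with $\|P_1\beta^*\|\ge\delta$. By Proposition~\ref{prop:sep}, we only need each $|\widehat m(w)-m(w)|$ to be less than a fixed positive constant.

Let $\Xi$ be the covariance of $(x_{S^*\cup S'},y)$, and let $\widehat\Xi_i$ be its empirical version in subsample $i$. The dimension is at most $2kT+1$, and $\|\Xi\|\le3$ by Assumption~\ref{as:1}. For fixed vectors $u,v$ and $1\le t\le n_0$, with probability at least $1-4e^{-t}$,
\begin{equation}\label{eq:conc}
|u^\top(\widehat\Xi_i-\Xi)v|\le C\sqrt{t/n_0}\,\|u\|\|v\|,\qquad\|\widehat\Xi_iv\|\le C\sqrt{1+T/n_0}\,\|v\|.
\end{equation}
The first bound is Bernstein's inequality for products of Gaussian variables \cite[Section~2.8]{Ver}. For the second, write $\widehat\Xi_i=Z^\top Z/n_0$. By (F1), outside an event of probability $2e^{-n_0}$, we have $\|Z\|\le C(\sqrt T+\sqrt{n_0})$ and $\|Zv\|\le C\sqrt{n_0}\|v\|$.

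Let $e$ be the coordinate vector of $y$, and extend the projections by $P_ae=0$. Then $\widehat m(w)=e^\top\widehat\Xi_0P_{a_1}\widehat\Xi_1\cdots P_{a_l}\widehat\Xi_le$, and $m(w)$ is the same product with $\Xi$ in each position. Telescoping gives
\[
\widehat m(w)-m(w)=\sum_{i=0}^lu_i^\top(\widehat\Xi_i-\Xi)v_i,
\]
where $u_0=v_l=e$, $u_i=P_{a_i}\Xi u_{i-1}$ and $v_{i-1}=P_{a_i}\widehat\Xi_iv_i$. The vectors $u_i$ are deterministic and bounded, and $v_i$ is independent of subsample $i$. Applying~\eqref{eq:conc} conditionally for $i=l,\dots,0$, we find that
\[
|\widehat m(w)-m(w)|^2\le C\Big(1+\frac T{n_0}\Big)^{N-1}\frac t{n_0}\le C'\Big(\frac t{n_0}+\frac{T^{N-1}t}{n_0^N}\Big)
\]
for all $|w|\le N-1$, with probability at least $1-Ce^{-t}$. Take $t$ to be a large multiple of $\log(q/\alpha)$, and use a union bound over the at most $q^k$ sets $S'$. The assumed sample size ensures $t\le n_0$ and makes the right side as small as required. \qed

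\subsection{Proof of Theorem~\ref{thm:one}}

The upper bound follows from Theorem~\ref{thm:upper} and Proposition~\ref{prop:extremal}(a). The lower bound rests on a testing lemma, proved in Section~\ref{app:lemma}.

Fix a matrix $\Gamma$ with $0\prec\Gamma\preceq I$, whose coordinates are divided into finitely many blocks of size $r$. Let $P_a$ be the projection onto block $a$. Fix vectors $b_+,b_-$ and numbers $\tau_+\ge0$, $\tau_->0$. Let $m_\pm(w)$ be the path moments~\eqref{eq:moment} of $(\Gamma,b_\pm)$, with the block indices as letters. Define laws $\PP_\pm$ of $(X,y)$ by
\begin{equation}\label{eq:experiment}
X_a=[U_a,Z_a]\,O_a,\qquad y=Ub_\pm+\tau_\pm\zeta.
\end{equation}
Here $U$ has $n$ independent $\cN(0,\Gamma)$ rows and column blocks $U_a$, each $Z_a$ is an $n\times(T-r)$ standard Gaussian matrix, each $O_a$ is a uniform $T\times T$ orthogonal matrix, and $\zeta\sim\cN(0,I_n)$. The matrix $U$, the $Z_a$, the $O_a$ and $\zeta$ are independent.

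\begin{lem}\label{lem:test}
Let $d\ge1$. Suppose that $\tau_+^2+b_+^\top\Gamma b_+=\tau_-^2+b_-^\top\Gamma b_-$, and that $m_+(w)=m_-(w)$ for $1\le|w|\le d-1$. There is $c>0$, depending only on $d$ and the objects fixed above, with the following property. If $1\le n\le cT$ and some randomized test accepts with probability at least $0.9$ under $\PP_+$ and at most $\alpha\le1/2$ under $\PP_-$, then
\[
n^{d+1}/T^d\ge c\log(1/\alpha).
\]
\end{lem}

We always take $c$ small enough that $1\le n\le cT$ implies $T>r$. By rescaling the response, we also assume $\sigma=1$ from now on.

\smallskip
\noindent\textbf{Construction.} Let $d=N-1$, so that $\kappa\ge\kappa_d$, and put $\lambda=4\cos^2(\pi/(4d))$. Let $L$ be the Laplacian of the path on $d$ vertices, defined by $z^\top Lz=\sum_{i=2}^d(z_i-z_{i-1})^2$. For independent $\xi\sim\cN(0,1)$ and $z\sim\cN(0,L)$, set
\[
u=(\sqrt2\,\xi e_1+z)/\sqrt\lambda.
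\]
Its covariance is $(L+2e_1e_1^\top)/\lambda=B_0^\top B_0/\lambda$, with $B_0$ of size $d$ as in Section~\ref{app:extremal}. Its eigenvalues thus lie in $[1/\kappa,1]$.

Let $u_+$ and $u_-$ be the symmetric and antisymmetric parts of $u$ under reversal of the coordinates. Since $L$ commutes with reversal, they are conditionally independent given $\xi$. Since $L$ annihilates the constant vector, $\xi$ is a linear function of $u_+$. It is not a linear function of $u_-$, because $u$ is nondegenerate. The regressions of $\xi$ on $u_+$ and on $u_-$ therefore have residual variances $\tau_+^2=0$ and $\tau_-^2>0$. Denote their coefficient vectors by $b_+$ and $b_-$.

Let $\Gamma_\pm$ be the covariance of $u_\pm$ on its own subspace. On that subspace,
\[
\Gamma_\pm=L/\lambda+\gamma_\pm\gamma_\pm^\top,\qquad\Gamma_\pm b_\pm=\gamma_\pm,\qquad\text{where }\gamma_\pm=(e_1\pm e_d)/\sqrt{2\lambda}.
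\]
When $d=1$, the antisymmetric subspace is trivial and $\tau_-=1$. As $L$ is tridiagonal,
\[
\gamma_+^\top L^i\gamma_+-\gamma_-^\top L^i\gamma_-=(2/\lambda)\,e_1^\top L^ie_d=0\qquad(0\le i\le d-2).
\]
Expanding the powers of $\Gamma_\pm$ gives $\gamma_+^\top\Gamma_+^i\gamma_+=\gamma_-^\top\Gamma_-^i\gamma_-$ for the same $i$. Hence Lemma~\ref{lem:test} applies with a single block, $\Gamma=\Gamma_+\oplus\Gamma_-$, and $b_\pm$ placed in their respective summands. Under both laws the response is standard normal, and we denote the vector of its $n$ values by $\xi$ as well.

\smallskip
\noindent\textbf{Reduction to testing.} Suppose that a selector succeeds with probability at least $0.9$ under Assumption~\ref{as:1}. Given $(X,\xi)$ from $\PP_+$ or $\PP_-$, place $X$ in a uniformly chosen group $g$. Draw the other $q-1$ groups independently from the conditional law $\PP_-(\,\cdot\mid\xi)$. Run the selector with response $\xi+\epsilon$, and accept if it returns $\{g\}$.

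Under $\PP_-$, the generated data are independent of $g$, so the test accepts with probability at most $1/q$. Under $\PP_+$, condition on $g$ and on all the rotations. The rows are then independent and identically distributed Gaussian vectors, $\xi$ is a linear function of group $g$, and the signal-to-noise ratio is one. Before rotation, group $g$ consists of $u_+$, an independent $\cN(0,\Gamma_-)$ vector, and white noise. Any other group consists of $u_-$, an independent $\cN(0,\Gamma_+)$ vector, and white noise. By conditional independence, the joint covariance of these two groups is orthogonally equivalent to
\[
\operatorname{Cov}(u)\oplus\Gamma_+\oplus\Gamma_-\oplus I.
\]
The matrices $\Gamma_\pm$ are compressions of $\operatorname{Cov}(u)$, so Assumption~\ref{as:1} holds. The test therefore accepts with probability at least $0.9$ under $\PP_+$. Lemma~\ref{lem:test} gives
\[
n\gtrsim\min\{T,\ T^{1-1/N}(\log q)^{1/N}\}.
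\]
This proves the lower bound when $\log q\le T$. The argument is unchanged if $\epsilon$ is omitted.

When $\log q>T$, it remains to prove $n\gtrsim\log q$. Take $\Sigma=I$. Under $\beta=0$, the selector returns some singleton $\{g\}$ with probability at most $1/q$. Let $\beta^*$ be a unit vector in that group. The divergence of the resulting law from the law with $\beta=0$ is $n/2$, and~\eqref{eq:binary} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:several}}

The upper bound is Theorem~\ref{thm:upper}. Let $d=N-1$, so that $\delta\le\delta_d(\kappa)$. Proposition~\ref{prop:balanced} provides a $d$-balanced configuration with $\|P_1\beta\|=\delta$. Form its direct sum with a copy in which the labels $1$ and $2$ are exchanged. In this sum, the vectors $(\beta,0)$ and $(0,\beta)$ have path moments $m(w)$ and $m(\bar w)$, and they have the same signal variance.

Now take the direct sum of $k-1$ copies of that space, and call its covariance $\Gamma$. Merge all coordinates with label $1$ into one block, and all those with label $2$ into another. The coordinates with label $0$ in the $i$th copy form a separate block $0_i$. Let $b_+$ and $b_-$ consist of $k-1$ repetitions of $(\beta,0)$ and $(0,\beta)$, respectively, divided by $\sqrt{k-1}$. For any word, the $i$th copy contributes zero to both moments if the word contains a letter $0_{i'}$ with $i'\ne i$. Otherwise its two contributions agree when the length is at most $d-1$. Thus the moment conditions of Lemma~\ref{lem:test} hold.

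The unit vector $b_+$ has norm $\delta$ on block $1$ and vanishes on block $2$. The reverse holds for $b_-$. On each block $0_i$, both have norm $\sqrt{(1-\delta^2)/(k-1)}\ge\delta$. Multiply both vectors by $\sqrt\kappa$, set $\tau_+=\tau_-=1$, and pad the blocks to a common size with independent standard normal coordinates.

Use~\eqref{eq:experiment} to generate $k+1$ groups, and let all other groups be independent white noise. Conditionally on the rotations, both models satisfy Assumption~\ref{as:1}, and every eigenvalue of $\Sigma$ lies in $[1/\kappa,1]$. Their supports differ, so a successful selector gives a test with $\alpha=0.1$. By Lemma~\ref{lem:test}, either $n>cT$ or $n^N\gtrsim T^{N-1}$. In both cases $n\gtrsim T^{1-1/N}$. \qed

\subsection{Proof of Lemma~\ref{lem:test}}\label{app:lemma}

In this proof, constants may depend on $d$ and on the objects fixed before the lemma. Put
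\[
W_a=Z_aZ_a^\top,\qquad K_a=X_aX_a^\top=U_aU_a^\top+W_a,\qquad\nu=T-r-n-1.
\]
Because the $O_a$ are uniform, the conditional law of $X$ given $y$ and $K=(K_a)_a$ depends only on $K$ and is the same under both hypotheses. We may thus regard the test as a randomized function of $(K,y)$. The marginal law of $K$ is also the same under both hypotheses.

Let $\eta=C_1\sqrt{n/T}$, and consider the event
\[
\mathcal A=\{\|\nu K_a^{-1}-I\|\le\eta\text{ for all }a\}.
\]
Choose $C_1\ge2$ large, and then $c$ small. By (F1) and $\EE\|U\|_F^2\le Cn$, we have $\PP(\mathcal A)\ge0.99$. We may also assume $\eta\le1/4$ and $\nu\ge\max\{T/2,20\}$. On $\mathcal A$ it follows that $\|\nu K_a^{-1}\|\le2$ and $\|nK_a^{-1}\|\le\eta^2$.

\smallskip
\noindent\textbf{Step 1: Gaussian approximation of $U$ given $K$.} By (F2), the conditional law $\mu_K$ of $U$ has density proportional to
\[
\exp\Big(-\frac12\tr U(\Gamma^{-1}-I)U^\top\Big)\prod_a(\det D_a)^{\nu/2}\,\mathbf 1(D_a\succ0),\qquad D_a=I_r-U_a^\top K_a^{-1}U_a.
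\]
Let $\Gamma_{aa}$ be the $a$th diagonal block of $\Gamma$, and put $\Lambda_a=I_r+(n/\nu)\Gamma_{aa}$. Let $\tilde\mu_K$ be the Gaussian law with density proportional to
\[
\exp\Big(-\frac12\tr U(\Gamma^{-1}-I)U^\top-\frac\nu2\sum_a\tr\Lambda_aU_a^\top K_a^{-1}U_a\Big).
\]
With the columns of $U$ stacked, its precision matrix is $\Gamma^{-1}\otimes I_n+E$, where
\begin{equation}\label{eq:E}
E=\sum_aP_a\otimes(\nu K_a^{-1}-I)+\sum_a(P_a\Gamma P_a)\otimes nK_a^{-1}.
\end{equation}
The matrix $E$ is block diagonal, and $\|E\|\le\eta+\eta^2\le2\eta\le1/2$ on $\mathcal A$. On that event, $\tilde\mu_K$ has covariance at most $2I$.

The square root of $f=d\mu_K/d\tilde\mu_K$ is compactly supported and Lipschitz, since $\nu\ge4$. The Woodbury identity gives $D_a^{-1}=I_r+U_a^\top W_a^{-1}U_a$. Therefore, where $f>0$,
\[
\nabla_{U_a}\log f=-\nu K_a^{-1}U_a(D_a^{-1}-\Lambda_a)=-\nu K_a^{-1}U_aR_a,\qquad R_a=U_a^\top W_a^{-1}U_a-\frac n\nu\Gamma_{aa}.
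\]
We bound $R_a$ under the unconditional law, in which $U_a$ and $W_a$ are independent. For a fixed unit vector $v$, (F2) shows that $v^\top R_av$ is distributed as $v^\top\Gamma_{aa}v$ times
\[
\frac{\chi_n^2}{\chi^2_{\nu+2}}-\frac n\nu=\frac{\chi_n^2-n}{\chi^2_{\nu+2}}+\frac{n(\nu-\chi^2_{\nu+2})}{\nu\chi^2_{\nu+2}},
\]
with independent chi-square variables. The $L^8$ norms of $\chi_l^2-l$ and $1/\chi^2_{\nu+2}$ are at most $C\sqrt l$ and $C/\nu$. The displayed variable thus has $L^4$ norm at most $C(\sqrt n/T+n/T^{3/2})\le C'\sqrt n/T$. By polarization, the same bound holds for $\|R_a\|$, up to a constant. The $L^4$ norm of $\|U_a\|_F$ is at most $C\sqrt n$. Writing $\Delta(K)=\KL(\mu_K\|\tilde\mu_K)$, we conclude from (F3) and the Cauchy--Schwarz inequality that
\begin{equation}\label{eq:Delta}
\EE[\mathbf 1_{\mathcal A}\Delta(K)]\le4\sum_a\EE\big[\|U_a\|_F^2\|R_a\|^2\big]\le Cn^2/T^2.
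\end{equation}

\noindent\textbf{Step 2: Cancellation of the short words.} If $U\sim\tilde\mu_K$, then $Ub_\pm+\tau_\pm\zeta\sim\cN(0,M_\pm)$. On $\mathcal A$, with $V=\Gamma\otimes I_n$, the Neumann series gives
\[
M_\pm=\tau_\pm^2I_n+\sum_{l\ge0}(-1)^l(b_\pm\otimes I_n)^\top V(EV)^l(b_\pm\otimes I_n).
\]
The term $l=0$, together with $\tau_\pm^2I_n$, is the same for both signs. The terms with $l\ge d$ have total norm at most $C\eta^d$. For $1\le l<d$, expand each factor $E$ using~\eqref{eq:E}. A summand of the first kind contributes the letter $a$ and an $n\times n$ factor of norm at most $\eta$. A summand of the second kind contributes the two letters $aa$ and a factor of norm at most $\eta^2$. Each of the boundedly many resulting terms is therefore $m_\pm(w)$ times a matrix that does not depend on the sign and has norm at most $\eta^{|w|}$. The terms with $|w|<d$ agree by assumption. Hence, on $\mathcal A$,
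\begin{equation}\label{eq:M}
\|M_+-M_-\|\le C\eta^d,\qquad\|M_+-M_-\|_F^2\le Cn\eta^{2d}.
\end{equation}

\noindent\textbf{Step 3: Comparison with the exact law $\PP_-$.} Let $s=\tau_-^2/2$. On $\mathcal A$, put $A_\pm=M_\pm-sI$. Then $A_-\succeq sI$, and $A_+\succeq0$ by~\eqref{eq:M} if $c$ is small. Let $\pi_K$ be the law of $Ub_-+\sqrt s\,\zeta$ with $U\sim\mu_K$. We have
\[
\cN(0,M_+)=\cN(0,A_+)*\cN(0,sI),\qquad\PP_-(y\in\cdot\mid K)=\pi_K*\cN(0,sI).
\]
Joint convexity of the divergence, applied to an optimal coupling, gives
\[
\KL\big(\cN(0,M_+)\,\|\,\PP_-(y\in\cdot\mid K)\big)\le\frac1{2s}\mathcal W_2^2\big(\cN(0,A_+),\pi_K\big).
\]
By the triangle inequality through $\cN(0,A_-)$, and then by (F3),
\begin{align*}
\mathcal W_2\big(\cN(0,A_+),\pi_K\big)&\le\|A_+^{1/2}-A_-^{1/2}\|_F+\|b_-\|\,\mathcal W_2(\tilde\mu_K,\mu_K)\\
&\le s^{-1/2}\|M_+-M_-\|_F+2\|b_-\|\sqrt{\Delta(K)}.
\end{align*}
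For the first term we used that $Y=A_+^{1/2}-A_-^{1/2}$ solves $A_+^{1/2}Y+YA_-^{1/2}=M_+-M_-$. In eigenbases of $A_+$ and $A_-$, this equation multiplies each entry of $Y$ by at least $\sqrt s$.

Define a law $\widetilde\PP$ of $(K,y)$ as follows. The matrices $K$ have their true distribution. Given $K$, the response has law $\cN(0,M_+)$ on $\mathcal A$, and law $\PP_-(y\in\cdot\mid K)$ otherwise. The preceding bounds, \eqref{eq:Delta} and~\eqref{eq:M} imply
\[
\KL(\widetilde\PP\|\PP_-)\le C\big(n^{d+1}/T^d+n^2/T^2\big).
\]
By Pinsker's inequality and~\eqref{eq:Delta}, the total variation distance between $\widetilde\PP$ and $\PP_+$ is at most $0.01+Cn/T\le0.1$. The test thus accepts with probability at least $0.8$ under $\widetilde\PP$, and~\eqref{eq:binary} yields
\[
\tfrac14\log(1/\alpha)\le C\big(n^{d+1}/T^d+n^2/T^2\big).
\]
Since $\alpha\le1/2$, the last term can be absorbed into the left side when $c$ is small. \qed

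\subsection{Proof of Theorem~\ref{thm:l0}}

Let $\rho=(\kappa-1)/(\kappa+1)$, so that $\rho^2>1/2$. Multiplying all features by a constant only changes the tuning parameters. We may therefore use the eigenvalue interval $[1-\rho,1+\rho]$. Write $x_{gi}$ for feature $i$ of group $g$, and let
\[
\operatorname{Cov}\begin{pmatrix}x_{11}\\x_{21}\end{pmatrix}=\begin{pmatrix}1-\rho^2&\rho\sqrt{1-\rho^2}\\\rho\sqrt{1-\rho^2}&1+\rho^2\end{pmatrix},\qquad y=\frac{x_{11}}{\sqrt{1-\rho^2}}+\epsilon.
\]
This matrix has eigenvalues $1\pm\rho$. All remaining features are independent. We give $x_{12}$ variance $1+\rho^2$, $x_{22}$ variance $1-\rho^2$, and the others variance one. Assumption~\ref{as:1} holds with $S^*=\{1\}$. Rotating the first two features of each group by $45$ degrees makes every variance equal to one. Problem~\eqref{eq:l0} is invariant under these rotations, so we keep the original coordinates. The response has variance two, and its covariances with $x_{11}$ and $x_{21}$ are $\gamma_1=\sqrt{1-\rho^2}$ and $\gamma_2=\rho$.

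Put $t=n/T$ and $u=y/\|y\|$. Write $E_g=X_gX_g^\top/T-I=E_g^0+F_g$, where $F_g$ is the contribution of the first two columns and $E_g^0=Z_gZ_g^\top/T-I$. The standard Gaussian matrix $Z_g$ is independent of $u$. With probability tending to one, $\|F_g\|\le Ct$ and $\|E_g^0\|\le C\sqrt t$. The law of large numbers gives $u^\top F_gu=t(\gamma_g^2/2+o_P(1))$. By rotational invariance, in distribution,
\[
u^\top E_g^0u=\frac{\chi^2_{T-2}}T-1,\qquad\|E_g^0u\|^2=(u^\top E_g^0u)^2+\frac{\chi^2_{T-2}\chi^2_{n-1}}{T^2}.
\]
Since $n/\sqrt T\to\infty$, these are $o_P(t)$ and $t(1+o_P(1))$, respectively. Thus
\[
u^\top E_gu=t\gamma_g^2/2+o_P(t),\qquad\big|\|E_gu\|^2-t\big|\le Ct^{3/2}+o_P(t).
\]
For $s\ge1$ and a symmetric matrix $E$ with $\|E\|\le1/2$,
\[
\big|s^2u^\top(sI+E)^{-1}u-s+u^\top Eu-\|Eu\|^2/s\big|\le2\|E\|^3.
\]
It follows that, uniformly over $s\ge1$,
\[
s^2u^\top\big[(sI+E_1)^{-1}-(sI+E_2)^{-1}\big]u\ge t\big(\rho^2-\tfrac12-C\sqrt t-o_P(1)\big).
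\]
For small $c$, the right side is positive with probability tending to one. On that event, the ridge values
\[
r_g(\lambda)=\min_b\big\{\|y-X_gb\|^2+\lambda\|b\|^2\big\}=\lambda y^\top(X_gX_g^\top+\lambda I)^{-1}y
\]
satisfy $r_1(\lambda)>r_2(\lambda)$ for every $\lambda>0$.

Let $\beta$ have support $\{1\}$, and put $a=\|\beta_1\|>0$ and $\lambda=\lambda_2+\lambda_1/(2a)>0$. Its objective value in~\eqref{eq:l0} is at least $r_1(\lambda)+\lambda_1a/2+\lambda_0$. Since $\|b\|\le\|b\|^2/(2a)+a/2$, the ridge solution on group $2$ has objective value at most $r_2(\lambda)+\lambda_1a/2+\lambda_0$, which is strictly smaller. It also uses no more groups than $\beta$. Hence $\beta$ is not a global minimizer, with or without a cardinality constraint. \qed

\end{document}
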